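\documentclass[DIV12]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dir}{\texttt{DIR}}
\newcommand{\lex}{\texttt{LEX}}
\newcommand{\PosRA}{\textup{PosRA}\xspace}
\newcommand{\Pdir}{\textup{PosRA}$_{\dir}$\xspace}
\newcommand{\Plex}{\textup{PosRA}$_{\lex}$\xspace}
\newcommand{\Pacc}{\textup{PosRA}$^{\mathrm{acc}}$\xspace}
\newcommand{\poss}{\textup{\texttt{POSS}}\xspace}
\newcommand{\cert}{\textup{\texttt{CERT}}\xspace}
\newcommand{\ID}{\mathit{ID}}
\newcommand{\pw}{\mathit{pw}}
\newcommand{\accum}{\mathrm{accum}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Short Hardness Proof for Possible and\\Certain Answers over Order-Incomplete Data}
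\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main complexity theorem of Amarilli, Ba,
Deutch, and Senellart on queries over partially ordered relations. For suitable
fixed queries, testing whether an answer is possible is NP-complete and, in the
presence of accumulation, testing whether it is certain is coNP-complete. We
prove the theorem in its strong form, where the input relations are totally
ordered and accumulation is finite and position-invariant. The lower bounds come
directly from CLIQUE, by intersecting four lists and applying two counting
arguments.
\end{abstract}

\section{Introduction}

A query that joins or merges several rankings usually leaves the order of its
output partly open. Two websites may disagree about a pair of restaurants, or two
logs may contain events that nothing allows us to compare. A user who is shown a
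result may then wonder whether some admissible order produces it, or whether all
of them do.

Amarilli, Ba, Deutch, and Senellart~\cite{ABDS} formalized these questions as
the \emph{possibility} and \emph{certainty} problems for a positive relational
algebra, optionally followed by an order-dependent aggregate called
\emph{accumulation}. They showed that possibility can be NP-complete, and that
certainty with accumulation can be coNP-complete, even if every input relation is
a list. Their proof encodes 3-PARTITION in a grid, analyzes the linear extensions
of that grid, and reaches accumulation through an intermediate problem on
automata. We replace it by the two steps below, after recalling the setting and
the theorem in Sections~\ref{sec:model}--\ref{sec:general}.

\paragraph*{Hardness Without Accumulation (Section~\ref{sec:posra})}
Given a graph, we place each vertex--edge incidence above its vertex and its
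edge. Cliques then correspond to linear extensions that spell a prescribed word
in $\la^*\lb^*\la^*\lb^*$. Whatever the graph, this order is the intersection of
four total orders, so one fixed join computes it from four lists.

\paragraph*{Hardness With Accumulation (Section~\ref{sec:acc})}
We encode the prescribed word in a fifth list, so that spelling it amounts to
avoiding two equal adjacent letters. A product of $2\times2$ matrices checks this
condition. On our instances the product takes at most two values, which settles
possibility and certainty together.

\bigskip

These two steps rely on no outside result but the NP-hardness of CLIQUE.
Section~\ref{sec:ext}, which the main proof does not need, derives some variants
from 3-PARTITION. Several of our ingredients are classical in other contexts:
Section~\ref{sec:compare} credits them and discusses the earlier proofs.
Section~\ref{sec:conclusion} concludes.

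\section{Data Model and Query Language}\label{sec:model}

The definitions are those of~\cite{ABDS}. Values come from a countable set
$\mathcal D$ containing $\mathbb N$ and two letters $\la$ and~$\lb$. A
\emph{po-relation} $\Gamma=(\ID,T,<)$ is a finite set $\ID$ of identifiers with a
strict partial order~$<$ and a map $T$ from $\ID$ to tuples over~$\mathcal D$ of
a fixed arity. The names of identifiers are immaterial. We call $\Gamma$
\emph{totally ordered} if $<$ is total, and \emph{unordered} if $<$ is empty. A
\emph{po-database} assigns a po-relation to each relation name.

Listing $\ID$ along a linear extension of~$<$ and applying $T$ gives a list of
tuples, called a \emph{possible world}. The set $\pw(\Gamma)$ of possible worlds
is never empty. We say that $\Gamma$ is \emph{over $\{\la,\lb\}$} if each of its
tuples is $\langle\la\rangle$ or $\langle\lb\rangle$; we then treat its tuples as
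letters and its possible worlds as words. A \emph{realizer} of~$\Gamma$ of
size~$d$ is a sequence of total orders $<_1,\dots,<_d$ on $\ID$ whose
intersection is~$<$.

\subsection{\PosRA: Queries Without Accumulation}

Queries of \PosRA are built from relation names and from constant relations
(singletons and fixed chains, which we will not use) by the following operators.
\begin{description}
\item[selection:] $\sigma_\psi$ restricts a po-relation to the identifiers whose
  tuple satisfies~$\psi$. Here $\psi$ is a Boolean combination of equalities on
  constants and attributes, the $i$-th attribute being written~$.i$.
\item[projection:] $\Pi_{i_1,\dots,i_r}$ keeps the listed attributes of each
  tuple. Identifiers and order are unchanged.
\item[union:] $\Gamma\cup\Gamma'$ is the disjoint union, with no comparabilities
  between the two sides. Its possible worlds are thus the interleavings of a
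  possible world of~$\Gamma$ with one of~$\Gamma'$.
\item[products:] $\Gamma\times_\dir\Gamma'$ and $\Gamma\times_\lex\Gamma'$ have
  identifier set $\ID\times\ID'$, and each pair carries the concatenation of its
  two tuples. For distinct pairs, $(x,x')<(y,y')$ holds in the \emph{direct
  product} iff $x\leq y$ and $x'\leq'y'$. It holds in the \emph{lexicographic
  product} iff $x<y$, or $x=y$ and $x'<'y'$.
\end{description}
The fragments \Pdir and \Plex allow only the indicated kind of product.

The direct product above is the one used in the examples and the hardness proof
of~\cite{ABDS}, while the definition written there asks for $x<y$ and $x'<'y'$.
Our proofs are valid under both conventions.

\subsection{\Pacc: Queries With Accumulation}

Let $(\mathcal M,\oplus,\varepsilon)$ be a monoid, and let $h$ map a tuple and a
positive integer to an element of~$\mathcal M$. The \emph{accumulation operator}
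$\accum_{h,\oplus}$ sends a list $(t_1,\dots,t_n)$ to
$h(t_1,1)\oplus\cdots\oplus h(t_n,n)$, and must be computable in PTIME. It is
\emph{finite} if $\mathcal M$ is finite, and \emph{position-invariant} if $h$
does not depend on its second argument. A \Pacc query has the form
$Q=\accum_{h,\oplus}(Q')$ with $Q'$ in \PosRA. Its value on a po-database~$D$ is
the set $Q(D):=\{\accum_{h,\oplus}(L)\mid L\in\pw(Q'(D))\}$.

\section{Possibility and Certainty}

We measure data complexity: the query, including its accumulation operator, is
not part of the input.

\begin{definition}
Fix a query $Q$. Its \emph{results} on a po-database $D$ are the elements of
$\pw(Q(D))$ if $Q$ is in \PosRA, and the elements of $Q(D)$ if $Q$ is in \Pacc.
Given $D$ and a candidate~$r$, the problem \poss is to decide whether $r$ is a
result, and the problem \cert is to decide whether $r$ is the only result.
\end{definition}

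\section{General Complexity Results}\label{sec:general}

The following statement gathers Theorems~4.1 and~4.2 of~\cite{ABDS} and their
strong forms, Theorems~5.3, 6.6, and~6.11 of the same paper.

\begin{theorem}\label{thm:main}
For every fixed \PosRA or \Pacc query, \poss is in NP and \cert is in coNP.
Moreover, even when all input po-relations are totally ordered:
\begin{enumerate}
\item \poss is NP-complete for some \Pdir query;
\item \poss is NP-complete and \cert is coNP-complete for some \Pacc query with a
  finite and position-invariant accumulation operator.
\end{enumerate}
\end{theorem}

\begin{proof}
Each \PosRA operator can be evaluated in polynomial time, and a fixed query
applies a constant number of them. So we can compute in PTIME the po-relation
defined by the query without its accumulation. We then guess a linear extension
and compute the result that it gives. A result equal to the candidate certifies a
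positive instance of \poss, and a different result certifies a negative instance
of \cert. The lower bounds are Theorems~\ref{thm:posra} and~\ref{thm:acc} below.
\end{proof}

\section{Hardness of \poss on \PosRA Queries}\label{sec:posra}

For $d\geq2$, the following \Pdir query joins $d$ binary relations on their first
attribute:
\[
  J_d:=\Pi_2\bigl(\sigma_{.1=.3\,\wedge\,\cdots\,\wedge\,.1=.(2d-1)}
  (R_1\times_\dir\cdots\times_\dir R_d)\bigr).
\]

\begin{theorem}\label{thm:posra}
\poss is NP-hard for $J_4$ on totally ordered po-relations.
\end{theorem}

To prove this, we first note that joining lists intersects their orders.

\begin{lemma}\label{lem:join}
Fix $d\geq2$. Given a po-relation $\Gamma=(\ID,T,<)$ over $\{\la,\lb\}$ and a
realizer $<_1,\dots,<_d$ of~$\Gamma$, we can build in PTIME a po-database $D$ of
totally ordered po-relations such that $J_d(D)=\Gamma$.
\end{lemma}

\begin{proof}
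Rename the identifiers to be integers, and let $R_i$ list the tuples
$\langle x,T(x)\rangle$ for $x\in\ID$ in the order~$<_i$. The selection keeps
exactly the identifiers $(x,\dots,x)$, and the projection gives them the
value~$T(x)$. Two distinct such identifiers differ in every component. Hence,
under either convention for $\times_\dir$, we have $(x,\dots,x)<(y,\dots,y)$ iff
$x<_iy$ for all~$i$, that is, iff $x<y$.
\end{proof}

We reduce from the NP-hard problem CLIQUE~\cite{Karp}: given a simple graph
$G=(V,E)$ and an integer~$k$, decide whether $G$ has $k$ pairwise adjacent
vertices. Write $K:=\binom k2$. We may assume that $4\leq k\leq|V|$ and
$K\leq|E|$, since all other instances can be solved in PTIME.

An \emph{incidence} is a pair $(v,e)$ where $v$ is an endpoint of the edge~$e$.
Let $\Gamma_G$ be the po-relation whose identifiers are the vertices and edges,
with value~$\la$, and the $2|E|$ incidences, with value~$\lb$. Its only
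comparabilities are $v<(v,e)$ and $e<(v,e)$ for each incidence $(v,e)$. The
candidate result is
\[
  w_{G,k}:=\la^{k+K}\;\lb^{2K}\;\la^{|V|+|E|-k-K}\;\lb^{2|E|-2K}.
\]

\begin{lemma}\label{lem:clique}
The graph $G$ has a clique of size $k$ iff $w_{G,k}\in\pw(\Gamma_G)$.
\end{lemma}

\begin{proof}
Given a clique, list its $k$ vertices and $K$ edges, then the $2K$ incidences of
these edges, then the other vertices and edges, and finally the other incidences.
This linear extension spells $w_{G,k}$.

Conversely, take a linear extension that spells $w_{G,k}$, and call its first
$k+K$ elements \emph{chosen}. They consist of $p$ vertices and $q=k+K-p$ edges,
for some $p\geq0$. The next $2K$ elements are incidences whose vertex and edge
are both chosen. A chosen edge occurs in at most two of them. It occurs in two
only if both its endpoints are chosen, which holds for at most $\binom p2$ edges.
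Therefore
\[
  2K\leq 2q \qquad\text{and}\qquad 2K\leq q+\tbinom p2 .
\]
The first inequality gives $p\leq k$. The second says
$\binom k2-k\leq\binom p2-p$, that is, $(k-p)(k+p-3)\leq0$, which gives $p\geq k$
because $k\geq4$. So $p=k$ and $q=K$, and every chosen edge occurs in two of the
$2K$ incidences. The $k$ chosen vertices thus span $\binom k2$ edges.
\end{proof}

It remains to obtain $\Gamma_G$ from a number of lists that does not depend
on~$G$.

\begin{lemma}\label{lem:realizer}
We can compute in PTIME a realizer of $\Gamma_G$ of size~$4$.
\end{lemma}

\begin{proof}
Name the vertices and edges by distinct integers, and give each identifier four
coordinates:
\[
  c(v):=(v,-v,-\infty,-\infty),\qquad
  c(e):=(-\infty,-\infty,e,-e),\qquad
  c(v,e):=(v,-v,e,-e).
\]
For integers $s$ and $t$, the inequalities $s\leq t$ and $-s\leq-t$ force $s=t$.
So, for identifiers $x\neq y$, we have $c(x)\leq c(y)$ coordinatewise iff $y$ is
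an incidence and $x$ is its vertex or its edge, that is, iff $x<y$. Let $<_i$
sort the identifiers by their $i$-th coordinate, breaking each tie so that
incidences come last. If $x<y$, then $x<_iy$ for all~$i$. Conversely, if $x<_iy$
for all~$i$, then $x\neq y$ and $c(x)\leq c(y)$, so $x<y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:posra}]
Lemmas~\ref{lem:realizer} and~\ref{lem:join} give in PTIME a po-database $D_G$ of
totally ordered po-relations with $J_4(D_G)=\Gamma_G$. By Lemma~\ref{lem:clique},
the \poss instance $(D_G,w_{G,k})$ is positive iff $G$ has a clique of size~$k$.
\end{proof}

\section{Hardness for Accumulation Queries}\label{sec:acc}

Let $M_{ij}$ be the $2\times2$ matrix with a $1$ in position $(i,j)$ and zeros
elsewhere. These four matrices, the zero matrix~$0$, and the identity form a
six-element monoid under multiplication. Let $h$ send $\langle\la\rangle$
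to~$M_{12}$, $\langle\lb\rangle$ to~$M_{21}$, and every other tuple to the
identity, at all positions. This defines a finite and position-invariant
accumulation operator. With a new unary relation name~$S$, we set
\[
  Q:=\accum_{h,\cdot}(J_4\cup S).
\]

\begin{theorem}\label{thm:acc}
For the query $Q$ on totally ordered po-relations, \poss is NP-hard and \cert is
coNP-hard.
\end{theorem}

The relation $S$ will hold an encoding of the candidate word. Call a word
\emph{alternating} if it has no two equal adjacent letters. For
$w\in\{\la,\lb\}^*$, let $\widehat w$ be obtained by replacing each letter by a
block of three:
\[
  \la\mapsto\la\lb\lb,\qquad \lb\mapsto\la\la\lb .
\]

\begin{lemma}\label{lem:repair}
Let $u,w\in\{\la,\lb\}^N$. The words $u$ and $\widehat w$ have an alternating
interleaving iff $u=w$, and any such interleaving equals $(\la\lb)^{2N}$.
\end{lemma}

\begin{proof}
Each of the $N$ blocks of $\widehat w$ has two equal adjacent letters, between
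which an alternating interleaving must insert a letter of~$u$. As $u$ has only
$N$ letters, its $i$-th letter goes to that place in the $i$-th block, and
nothing else is inserted. The letter inserted in $\la\lb\lb$ must be~$\la$, and
the one inserted in $\la\la\lb$ must be~$\lb$. Thus $u=w$, and each block becomes
$\la\lb\la\lb$. Conversely, if $u=w$, these insertions give an alternating
interleaving.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Given $(G,k)$, let $w:=w_{G,k}$ and $N:=|w|=|V|+3|E|$. Build $D$ in PTIME
from~$D_G$ by interpreting $S$ as the totally ordered po-relation that spells
$\widehat w$. The possible worlds of $(J_4\cup S)(D)$ are the interleavings of
$\widehat w$ with the words of $\pw(\Gamma_G)$, all of which have length~$N$.

A possible world that is not alternating accumulates to~$0$, because
$M_{12}^2=M_{21}^2=0$. An alternating one equals $(\la\lb)^{2N}$ by
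Lemma~\ref{lem:repair}, so it accumulates to $(M_{12}M_{21})^{2N}=M_{11}$. By
Lemmas~\ref{lem:repair} and~\ref{lem:clique}, an alternating one exists iff $G$
has a clique of size~$k$. Hence $M_{11}$ is possible iff $G$ has such a clique,
and $0$ is certain iff it has none.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Extensions}\label{sec:ext}

The grid construction of~\cite{ABDS} needs only one product, and it also gives
hardness for a mix of ordered and unordered inputs~\cite[Theorem~5.12]{ABDS}. We
can recover both facts without the grid if we too start from 3-PARTITION.

\begin{theorem}\label{thm:ext}
\poss is NP-complete for $J_2$ on totally ordered po-relations. It is also
NP-complete for a \Pdir query, and for a \Plex query, on po-databases made of one
totally ordered and one unordered po-relation.
\end{theorem}

\begin{proof}
Membership in NP is part of Theorem~\ref{thm:main}. The following problem is
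NP-hard~\cite{GJ}: given positive integers $n_1,\dots,n_{3m}$ and $B$ in unary,
with $B/4<n_i<B/2$ and $\sum_in_i=mB$, decide whether the $n_i$ can be split into
$m$ groups of sum~$B$. Following Warmuth and Haussler~\cite{WH}, let $\Gamma$ be
the union of $3m$ chains, the $i$-th spelling $\la^{n_i}\lb^{n_i}$, and let
$w:=(\la^B\lb^B)^m$.

If the groups exist, then the chains of each group can be interleaved into
$\la^B\lb^B$, so $w\in\pw(\Gamma)$. Conversely, cut a linear extension that
spells~$w$ into $m$ segments of length~$2B$. Before each cut there are as many
$\la$'s as $\lb$'s. Every prefix of a chain has at least as many $\la$'s as
$\lb$'s, with equality only if it is empty or the whole chain. So no chain
crosses a cut, and the segments define $m$ groups of sum~$B$.

It remains to produce $\Gamma$ with each query. Concatenating the chains by
increasing~$i$, and then again by decreasing~$i$, gives a realizer of size~$2$,
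so Lemma~\ref{lem:join} handles~$J_2$. For the \Pdir query, concatenate the two
resulting lists $R_1$ and $R_2$ into one list~$R$, with a third attribute equal
to~$j$ on the tuples of~$R_j$. Replace $R_j$ in $J_2$ by
$\Pi_{1,2}(\sigma_{.3=j}(R))$, and leave the unordered relation unused. For the
\Plex query, let $U$ be unordered with tuples
$\langle1\rangle,\dots,\langle3m\rangle$. Let $R$ list the chains one after
another, a letter $\ell$ of chain~$i$ being written $\langle i,\ell\rangle$. Then
$\Pi_3(\sigma_{.1=.2}(U\times_\lex R))$ keeps one copy of each letter and orders
two of them exactly when they come from the same chain, so it equals~$\Gamma$.
\end{proof}

\section{Comparison With Other Proofs}\label{sec:compare}

\subparagraph*{The original proof.}
Theorem~\ref{thm:main} is due to~\cite{ABDS}, and our contribution is the proof.
The query used there outputs a full grid containing many copies of each chain of
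a 3-PARTITION instance. The candidate word is padded at both ends to consume the
surplus. Inductive arguments establish what the padding leaves behind, and
another induction extracts a partition. Our join outputs exactly the intended
order, so there is no surplus to control, and the clique is read off two
inequalities. The starting point is also more elementary: the hardness of unary
3-PARTITION is itself proved in~\cite{GJ} through three-dimensional matching and
4-PARTITION. In exchange, our query uses a selection and three products, where
the original uses a single product and no selection. The theorems of~\cite{ABDS}
restrict neither.

For accumulation, we keep from~\cite{ABDS} the ideas of storing the candidate in
an additional list and of arranging for only two results. There, they are carried
out with an eight-letter alphabet, a ``balanced checking'' problem, the
transition monoid of a seven-state automaton, and a further reduction for \cert.
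Lemma~\ref{lem:repair} and the two matrices replace all of these.

\subparagraph*{Shuffles and constrained topological sorting.}
For unrestricted inputs, the hardness of \poss follows from that of the shuffle
problem~\cite{WH}, as noted in~\cite{ABDS}. Amarilli and
Paperman~\cite[Theorem~3.6]{AP} build on~\cite{WH}, hence on 3-PARTITION, to show
that it is NP-hard to decide whether given words have an interleaving in
$(\la\lb)^*$. The technique of adding a word that the rest of the instance must
repair is theirs, under the name of \emph{filter sequences}; see also their
Proposition~3.7. Lemma~\ref{lem:repair} is a filter of this kind, chosen to work
for every two-letter word by one use of the pigeonhole principle. Other
reductions to two-letter problems on posets start from matrix
triangularization~\cite{BRS} or from pathwidth~\cite{Tan}. These two do not bound
the size of a realizer, which Lemma~\ref{lem:join} needs in order to start from
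totally ordered inputs.

\subparagraph*{Cliques and precedence constraints.}
Detecting a clique by counting the elements that a short prefix makes available
is a standard device in scheduling~\cite{LRK,GJ}. We apply it to the subdivision
of~$G$, whose incidence poset is the order of~$\Gamma_G$. The count in
Lemma~\ref{lem:clique} is essentially the classical argument that finding a
densest subgraph of given size is hard in bipartite graphs, a result of Corneil
and Perl~\cite{CP}.

\subparagraph*{Order dimension.}
Realizers go back to Dushnik and Miller~\cite{DM}. The bound in
Lemma~\ref{lem:realizer} is a special case of Schnyder's observation that
incidence posets of 4-colorable graphs have dimension at most
four~\cite{Schnyder}. Pairing each order with its reverse is a familiar way to
prove such bounds, see for instance~\cite[Lemma~3.1]{TW}. The link between
realizers and direct products appears in~\cite[Lemma~8.2 and
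Proposition~8.3]{ABDS}, in an expressiveness result whose query depends on the
poset. In Lemma~\ref{lem:join} the realizer is stored in the data, so the query
stays fixed.

\section{Conclusion}\label{sec:conclusion}

We have derived the hardness of possibility, and of certainty with accumulation,
from one encoding of CLIQUE in totally ordered relations. The argument uses two
letters and a six-element monoid. It relies on the zero of that monoid, and so it
does not address the question, raised in~\cite{ABDS}, of the complexity of \poss
for accumulation in a finite group. We have not revisited the tractability
results of~\cite{ABDS}, nor its treatment of group-by and duplicate elimination.

\end{document}
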